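# The Factor Two in Competitive Estimation of Concurrent Processes Is Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Profile maximum likelihood (PML) estimates the parameter multiset of Poisson or Bernoulli processes with at most twice the error of any competitor. In exchange, the competitor's error probability $\delta$ becomes $\delta e^{4\sqrt N}+e^{-N/3}$, where $N$ bounds the expected number of activities. Later work reduced the exponent but kept the factor two. We show that no estimator achieves a smaller factor. This holds for the $L_1$ distance with $\lceil N\rceil\to\infty$ processes, even if the error probability may grow by any factor $e^{o(N)}$. In the Bernoulli model we assume that the number $n$ of time instants tends to infinity.**

The proof combines a trade-off between an estimator's errors at two confidence levels with an exact minimax formula. For $k$ Bernoulli processes with average parameter at most $p\le1/2$, the minimax error is asymptotic to $\pi k\sqrt{p(1-p)}/(2m)$. Here $m$ is the largest number in $[0,n]$ with $2nI(m/n)\le\ln K$, where $I$ is the rate function of a fair $\pm1$ coin and $K=k/(\ln(1/\delta)+\sqrt{np})$. The formula requires $\limsup\delta<1/2$, $K\to\infty$, and vanishing relative error. It implies that a population of coins, each tossed $n\to\infty$ times, can be learned to the limiting Wasserstein error $(1+o(1))\pi/(4n)$ if and only if there are at least $4^{(1-o(1))n}$ coins.

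## I. Introduction

An operator who estimates the activity levels of a large user base may use the estimate in two ways. Routine planning needs the typical error to be small, while provisioning needs an error bound that almost never fails. Acharya, Das, Jafarpour, Orlitsky and Pan [1] showed that one estimator, PML, competes at every confidence level with the estimator designed for that level, at the cost of doubling the error. We show that this cost is unavoidable.

### A. Notation and error criteria

In the *Bernoulli model*, the unknown multiset $B=(\theta_1\ge\dots\ge\theta_k)$ belongs to the class with $\theta_i\in[0,1]$ and $\sum_i\theta_i\le S$, where $0<S\le k$. Over $n$ instants the processes produce independent counts $\mu(i)\sim\mathrm{bin}(n,\theta_i)$. We put $N\stackrel{\rm def}{=}nS$.

In the *Poisson model*, the class consists of the multisets $\Lambda$ of $k$ nonnegative rates with sum at most $S$. Over time $t$ the counts are independent $\mathrm{poi}(t\lambda_i)$, and $N\stackrel{\rm def}{=}tS$. Statements about both models are written with $B$.

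An estimator $Q$ maps the *profile*, the multiset of positive counts, to a sorted nonnegative sequence $(q_i)$. It may depend on $k$, $S$ and the observation time. Its error is $|B-Q|\stackrel{\rm def}{=}\sum_i|\theta_i-q_i|$, with zeros appended as needed. Let

$$\epsilon_Q(\delta)\stackrel{\rm def}{=}\min\Big\{\epsilon:\sup_B\Pr(|B-Q|>\epsilon)\le\delta\Big\},\qquad \epsilon^*(\delta)\stackrel{\rm def}{=}\inf_Q\epsilon_Q(\delta).$$

All asymptotic statements refer to sequences of problems in which every parameter may vary.

### B. PML and competitive estimators

The PML estimator [13], [1] outputs a member $\hat B$ of the class under which the observed profile is most likely. We use its guarantee in the following form.

**Fact 1.** *([1, Lemmas 6 and 8].) For large $N$, if some estimator has $\epsilon_Q(\delta)\le\epsilon$, then throughout the class $\Pr(|B-\hat B|>2\epsilon)\le\delta e^{4\sqrt N}+e^{-N/3}$.* □

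Indeed, on a profile of probability above $\delta$, the competitor is within $\epsilon$ of both $B$ and $\hat B$. At most $e^{4\sqrt N}$ profiles have total count at most $2N$, and the others have total probability at most $e^{-N/3}$.

This argument underlies the use of PML for symmetric properties [2]. For distribution estimation, Han and Shiragur [8] obtained error $(2+o(1))\epsilon$ with error probability $\delta^{1-c}\exp(O(N^{1/3+c}))$, for any fixed $c>0$. Han [6] showed that the exponent $1/3$ cannot be lowered for PML. These results leave open whether another estimator, or a more generous error probability, permits a factor below two. We therefore use a deliberately weak requirement.

**Definition 2.** An estimator $Q$ is *$(c,\Gamma,a)$-competitive* if, for all $\epsilon,\delta$ such that some estimator $Q'$ has $\epsilon_{Q'}(\delta)\le\epsilon$, throughout the class
$$\Pr(|B-Q|>c\epsilon)\le\delta^ae^{\Gamma}+e^{-aN}.\qquad\square$$

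Thus PML is $(2,4\sqrt N,1/3)$-competitive.

### C. The resolution of the observations

For an error probability $\delta$, let
$$L\stackrel{\rm def}{=}\ln\frac1\delta,\qquad K\stackrel{\rm def}{=}\frac{k}{L+\sqrt{N/k}},\qquad A\stackrel{\rm def}{=}\ln K.$$
For $x\in[0,1]$, let
$$I(x)\stackrel{\rm def}{=}\sup_y\,(xy-\ln\cosh y)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x).$$
In the Bernoulli model, put $p\stackrel{\rm def}{=}\min(S/k,1/2)$. The *resolution* $m$ is the largest real number in $[0,n]$ with $nI(m/n)\le A/2$. It plays the role of the number of moments that can be learned. Define

$$r(\delta)\stackrel{\rm def}{=}\frac{\pi k\sqrt{p(1-p)}}{2m}\quad\text{(Bernoulli)},\qquad r(\delta)\stackrel{\rm def}{=}\frac{\pi S}{2}\sqrt{\frac{k}{NA}}\quad\text{(Poisson)}.$$

We call $\delta$ *regular* if $\limsup\delta<1/2$, $K\to\infty$ and $r(\delta)/S\to0$.

**Example 3.** Let $S=k$, $\delta=1/3$ and $n\to\infty$. If $k=2^n$, then $m\approx0.78n$. If $k=4^n$, then $m\sim n$, because $I(1)=\ln2$. Further processes do not change the leading term of $r$. □

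Since $x^2/2\le I(x)\le x^2$,
$$\min\big(n,\sqrt{nA/2}\big)\le m\le\min\big(n,\sqrt{nA}\big),\qquad \frac{r(\delta)}S\asymp\sqrt{\frac{k}{N\min(n,A)}}.\tag{1}$$
The last relation also holds in the Poisson model, with $n=\infty$. Hence a regular $\delta$ has $L\le k/K=o(N)$, and so $N\to\infty$.

The resolution is concave and nondecreasing in $A$. Consequently $r$ is *stable*: in either model, increasing $L$ by a bounded factor, or multiplying $\delta$ by $1+o(1)$, preserves regularity and changes $r$ by a factor $1+o(1)$.

In the Bernoulli model $np\le N/k\le2np$, and regularity gives
$$m\sqrt p\to\infty,\quad n\to\infty,\quad \frac m{\sqrt n}\to\infty,\quad npA\to\infty,\quad r(\delta)\ge k\sqrt{\frac p{nA}}.\tag{2}$$

### D. Overview of the results

We prove the following in both models.

- If $\Gamma\ge1$ and $e^{-\Gamma}$ is regular, then for fixed $c<2$ and $a\in(0,1]$, eventually no estimator is $(c,\Gamma,a)$-competitive (Theorem 16).
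- If $\delta$ is regular and $L\ge\sqrt{N/k}$, every estimator has $\epsilon_Q(1/3)+\epsilon_Q(\delta)\ge(2-o(1))\epsilon^*(\delta)$. This trade-off is attained when $r(1/3)=o(r(\delta))$ (Theorem 15).
- If $\delta$ is regular, then $\epsilon^*(\delta)\sim r(\delta)$ (Theorem 14).

A lower bound of two requires knowing $\epsilon^*$ up to a factor $1+o(1)$. The results on sorted distributions in [17], [7], [8] give its order of magnitude. For Bernoulli parameters drawn from a population, Tian, Kong and Valiant [15] proved a Wasserstein lower bound $1/(4n)$, and an upper bound $O(1/n)$ for $n\le c\ln k$. Vinayak, Kong, Valiant and Kakade [18] found the order $1/\sqrt{n\ln k}$ for larger $n$, in a range later extended in [8], [11]. Corollary 18 gives the exact constant in both regimes and throughout the transition between them.

A cost for not knowing the confidence level has been shown in other problems, including mean estimation [5] and estimation in relative entropy [10]. The obstruction in [6] is of a different kind, since it comes from not knowing the loss.

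Sections II and III treat the Bernoulli model with a regular $\delta$, and write $r=r(\delta)$. There $\eta\in(0,1/10)$ is fixed, $C$ denotes constants depending only on $\eta$, and inequalities hold far enough along the sequence. We write $\hat f(\xi)=\int f(s)e^{-\mathrm i\xi s}ds$. Probabilities are parametrized by angles through $h(u)\stackrel{\rm def}{=}\sin^2(u/2)$, which satisfies
$$|h(u+\mathrm iy)|=\frac{\cosh y-\cos u}2,\qquad|1-h(u+\mathrm iy)|=\frac{\cosh y+\cos u}2.\tag{3}$$

## II. Lower bounds from interlacing multisets

We place the parameters on the even or the odd points of a lattice of angles. Interlacing Chebyshev nodes are a known way to match moments, see [9]. We localize them with a band-limited window, and add a few processes whose counts mask the remaining difference.

**Definition 4.** Let $M=(1+2\eta)m$, $d=\eta m$ and $J=\lceil\sqrt{N/k}\rceil$. Split
$$U=\{u\in[0,\pi]:(1-2\eta)p\le h(u)<(1-\eta)p\}$$
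into $J$ half-open intervals $U_j$ of equal length $\ell$, with centers $z_j$. Let $w(s)$ be the probability density proportional to $(\sin(ds/4)/s)^4$.

For $\tau\in\{0,1\}$, let $\nu_{j,\tau}$ put mass $\frac{2\pi}Mw(\frac{\pi l}M-z_j)$ on the angle $\pi l/M$, for each integer $l\equiv\tau\pmod2$. Since $\hat w$ is supported in $[-d,d]$ and $d<M$, Poisson summation shows that the total mass is one.

Set $y=\operatorname{artanh}(m/n)$ if $m<n$, and $y=A/(\eta n)$ if $m=n$. Let $R_j$ be the law of
$$\tilde\theta(u)=\frac12\Big(1-\frac{\cos u}{\cosh y}\Big)$$
when $u-z_j$ has density $\frac{3d}2(1+d|s|)^{-4}$.

The prior $G_{j,\tau}$ draws $\theta$ from $R_j$ with probability $A^{-3}$. Otherwise it sets $\theta=h(u)$ with $u\sim\nu_{j,\tau}$. Let $P_{j,\tau}$ be the resulting law of the count. □

**Lemma 5.** *There is a $\gamma$ with $K\gamma^2\to0$ such that for all $j$ and $\mu$,*
$$|P_{j,0}(\mu)-P_{j,1}(\mu)|\le\gamma\min\big(P_{j,0}(\mu),P_{j,1}(\mu)\big).$$

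*Proof.* If $m<n$, then $my-n\ln\cosh y=A/2$. If $m=n$, use $\ln\cosh y\le y$. In both cases
$$my\ge A/2,\qquad(M-d)y-n\ln\cosh y\ge(1+\eta)A/2.\tag{4}$$

Let $b(\theta)=\binom n\mu\theta^\mu(1-\theta)^{n-\mu}$, and consider the entire function $f(z)=w(z-z_j)b(h(z))$. By (3),
$$|b(h(u\pm\mathrm iy))|=(\cosh y)^n\,b(\tilde\theta(u)).$$
For real $s,s'$ we also have
$$|w(s+\mathrm is')|\le Cd\,e^{d|s'|}(1+d|s|)^{-4}.\tag{5}$$
Moving the Fourier integral to the line $\operatorname{Im}z=-y\operatorname{sgn}\xi$ therefore gives
$$|\hat f(\xi)|\le Ce^{-(|\xi|-d)y}(\cosh y)^n\,\mathrm E_{R_j}[b].$$
By Poisson summation and (4),
$$|P_{j,0}(\mu)-P_{j,1}(\mu)|\le2\sum_{l\text{ odd}}|\hat f(lM)|\le CK^{-(1+\eta)/2}\,\mathrm E_{R_j}[b].$$
Both probabilities are at least $A^{-3}\mathrm E_{R_j}[b]$. Take $\gamma=CA^3K^{-(1+\eta)/2}$. □

Although the counts have nearly the same law, the multisets are far apart.

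**Lemma 6.** *Let $\tau,\tau'\in\{0,1\}^J$, labels $j_1,\dots,j_k$, and parameters $\theta_i,\theta_i'$ be jointly distributed. Suppose that:*

- *given $j_i$ and $\tau(j_i)$, the law of $\theta_i$ is at most $2G_{j_i,\tau(j_i)}$, and likewise for $\theta_i'$ and $\tau'$;*
- *$\Pr(\tau(j_i)=\tau'(j_i))\to0$ uniformly in $i$.*

*Then with probability $1-o(1)$, the multisets $B=\{\theta_i\}$ and $B'=\{\theta_i'\}$ lie in the class and $|B-B'|\ge2(1-5\eta)r$.*

*Proof.* On $U$ we have $(1-2\eta)\sqrt{p(1-p)}\le h'\le\sqrt p$ and $u^2\le\pi^2p$. Thus $|U|\ge\eta\sqrt p$, and by (2),
$$d\ell\ge\frac{\eta^2m\sqrt p}{1+\sqrt{2np}}\to\infty.$$

Say that $\theta$ has *type* $(j,\tau)$ if $\theta=h(\pi l/M)$ with $\pi l/M\in U_j$ and $l\equiv\tau\pmod 2$. Values of different types differ by at least
$$\Delta=(1-2\eta)\frac{\pi\sqrt{p(1-p)}}M.$$

By (5), $\mathrm E(u-z_j)^2\le C/d^2=o(p)$ under $\nu_{j,\tau}$. Chebyshev's inequality gives $\Pr(u\notin U_j)\le C/(d\ell)^2\to0$. As $h(u)\le z_j^2+(u-z_j)^2$, also $\mathrm E[h(u);\,u\notin U_j]=o(p)$.

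Next, $1-1/\cosh y\le(m/n)^2\le A/n\le pA^2$. Since $\tilde\theta(u)\le h(u)+1-1/\cosh y$, the mean of $R_j$ is at most $CpA^2$. Its weight in $G_{j,\tau}$ is $A^{-3}$. Hence, under $G_{j,\tau}$, the values not of type $(j,\tau)$ have probability $o(1)$ and contribute $o(p)$ to the mean.

By Markov's inequality, with probability $1-o(1)$ the $\theta_i$ not of type $(j_i,\tau(j_i))$ sum to at most $\eta kp$. The rest sum to at most $(1-\eta)kp$. So $B$ lies in the class, and similarly $B'$.

Call $\theta_i$ *good* if it has type $(j_i,\tau(j_i))$ and $\tau(j_i)\ne\tau'(j_i)$. Define good $\theta_i'$ symmetrically. A good element of $B$ and a good element of $B'$ always have different types. With probability $1-o(1)$, each multiset has at most $\eta k/2$ elements that are not good. Every matching between them then costs at least $(1-\eta)k\Delta\ge2(1-5\eta)r$. □

The next argument treats its two hypotheses asymmetrically, as in the constrained risk inequality of Brown and Low [4].

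**Lemma 7.** *If $L\ge\sqrt{N/k}$ and $\limsup\delta_0<1/2$, every estimator satisfies $\epsilon_Q(\delta_0)+\epsilon_Q(\delta)\ge(2-o(1))r$.*

*Proof.* For $b\in\{0,1\}$, define $\Pr_b$ as follows. Independently for each $i$, draw a uniform label $j_i$ and a count $\mu(i)\sim P_{j_i,b}$. Then draw $\theta_i$ and $\theta_i'$ independently from the posteriors of $G_{j_i,0}$ and $G_{j_i,1}$ given $\mu(i)$.

Under $\Pr_0$ the counts are distributed as if generated by $B$, and under $\Pr_1$ as if generated by $B'$. The posterior step is the same under both laws. Lemma 5 therefore bounds their relative entropy by
$$D(\Pr\nolimits_0\|\Pr\nolimits_1)\le k\gamma^2\le2KL\gamma^2=o(L).\tag{6}$$

Under $\Pr_0$, the law of $\theta_i'$ given $j_i$ is at most $(1+\gamma)G_{j_i,1}$. So Lemma 6 applies with $\tau\equiv0$ and $\tau'\equiv1$.

Suppose that $\epsilon_Q(\delta_0)+\epsilon_Q(\delta)<2(1-5\eta)r$ along a subsequence. Let $E$ be the event that $B'$ lies in the class and $|B'-Q|>\epsilon_Q(\delta)$. Then $\Pr_1(E)\le\delta<1/2$. By the triangle inequality,
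$$\Pr\nolimits_0(E)\ge1-\delta_0-o(1)\ge\tfrac12+c_0$$
for a constant $c_0>0$. Data processing and Pinsker's inequality give
$$D(\Pr\nolimits_0\|\Pr\nolimits_1)\ge\max(2c_0^2,\ L/2-\ln2)=\Omega(L),$$
contradicting (6). Finally, $\eta$ was arbitrary. □

For smaller $L$, we choose the parities independently, following Assouad [3].

**Lemma 8.** *Every estimator satisfies $\epsilon_Q(\delta)\ge(1-o(1))r$. If $\delta=1/3$, its worst-case expected error is also at least $(1-o(1))r$.*

*Proof.* If $L\ge\sqrt{N/k}$, the first claim is Lemma 7 with $\delta_0=\delta$. Otherwise, and also when $\delta=1/3$, we have $k/J\le3K$.

Draw $\tau$ and the labels uniformly and independently. Then draw $\theta_i\sim G_{j_i,\tau(j_i)}$ independently, and generate the counts. Given the labels and counts, the bits $\tau(j)$ are independent. Couple each of them, independently, with a bit $\tau'(j)$ having the same posterior law, so that the two differ as often as possible. Draw the $\theta_i'$ from their posterior given $\tau'$, the labels and the counts. The primed and unprimed variables then have the same joint law with the labels and counts.

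Let $k_j$ be the number of labels equal to $j$. Given the labels, $\Pr(\tau(j)=\tau'(j))$ is the total variation distance between $P_{j,0}^{\otimes k_j}$ and $P_{j,1}^{\otimes k_j}$. By Lemma 5 and Pinsker's inequality, this is at most $\gamma\sqrt{k_j}$. Since $\mathrm Ek_{j_i}\le1+k/J\le4K$,
$$\Pr(\tau(j_i)=\tau'(j_i))\le2\gamma\sqrt K\to0.$$

By Lemma 6, with probability $1-o(1)$ both multisets lie in the class and $|B-Q|+|B'-Q|\ge2(1-5\eta)r$. The pairs $(B,Q)$ and $(B',Q)$ have the same law, so
$$\Pr\big(B\text{ in the class},\ |B-Q|\ge(1-5\eta)r\big)\ge\tfrac12-o(1)>\delta,$$
$$\mathrm E\big[|B-Q|;\ B\text{ in the class}\big]\ge(1-5\eta-o(1))r.$$
Let $\eta\to0$. □

## III. An optimal estimator for a given error probability

We estimate the counting function $F(x)\stackrel{\rm def}{=}|\{i:\theta_i>x\}|$ by approximating its steps with polynomials and estimating these without bias. This general approach is standard, see [7]. The bias takes the form of Nikol'skii's pointwise approximation bound [12], and its constant comes from the following classical result.

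**Fact 9.** *([14], see also [16].) There is a real odd $\rho_0\in L_1(\mathbb R)$ with $\|\rho_0\|_1=\pi/2$ and $\hat\rho_0(\xi)=1/(\mathrm i\xi)$ for $|\xi|\ge1$.* □

**Lemma 10.** *There is a real even Schwartz function $\kappa$, with $\int\kappa=1$ and $\hat\kappa$ supported in $[-1,1]$, such that $\rho(s)=1\{s>0\}-\int_{-\infty}^s\kappa$ has $\|\rho\|_1\le(1+\eta)\pi/2$.*

*Proof.* Take a real even Schwartz $\kappa_1$ with integral one, $\kappa_1(0)>0$, and transform supported in $[-1/2,1/2]$. Define $\rho_1$ from $\kappa_1$ as in the statement. Then $\hat\rho_1(\xi)=1/(\mathrm i\xi)$ for $|\xi|\ge1/2$.

With $\beta=1/(1+\eta/2)$, the odd integrable function $g(s)=\rho_0(\beta s)-\rho_1(s)$ has transform supported in $[-\beta,\beta]$. The functions $g_T(s)=g(s)\kappa_1(s/T)/\kappa_1(0)$ converge to $g$ in $L_1$ as $T\to\infty$. For large $T$ their transforms are smooth and supported in $[-1,1]$, so they are Schwartz. Take $\kappa=\kappa_1-g_T'$ with $T$ large, for which $\rho=\rho_1+g_T$. □

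In this section let $M=(1-\eta)m$ and $W=K^{(1-\eta)/2}$. Let $v_\mu\in[0,\pi]$ satisfy $h(v_\mu)=\mu/n$.

The next lemma bounds the size of unbiased estimators. A generating-function argument in [18, Lemma 4.4] gives the bound $(n+1)e^{j^2/n}$ for $\cos ju$. We need the exact exponent $nI(j/n)$, and cannot afford a factor growing with $n$.

**Lemma 11.** *For each real cosine polynomial $f$ of degree at most $M$, there is a function $f^\sharp$ on $\{0,\dots,n\}$, linear in $f$, such that $\mathrm Ef^\sharp(\mu)=f(u)$ whenever $\mu\sim\mathrm{bin}(n,h(u))$. Moreover,*
$$|f^\sharp(\mu)-f(v_\mu)|\le CW\|f'\|_\infty/\sqrt n.$$

*Proof.* Write $f=P\circ h$, where $P$ is a polynomial of degree at most $n$. Let $f^\sharp(\mu)$ be its coefficients in the basis $\binom n\mu\theta^\mu(1-\theta)^{n-\mu}$. This gives unbiasedness, and $f^\sharp(\mu)=f(v_\mu)$ for $\mu\in\{0,n\}$.

Let $q=\mu/n\in(0,1)$. By linearity, assume $f(v_\mu)=0$ and $\|f'\|_\infty\le1$. With $\zeta=1-q+qe^{\mathrm is}$, extracting a Fourier coefficient gives
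$$\binom n\mu q^\mu(1-q)^{n-\mu}f^\sharp(\mu)=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^nP\Big(\frac{qe^{\mathrm is}}\zeta\Big)e^{-\mathrm i\mu s}\,ds.\tag{7}$$

For $\zeta\ne0$, write $qe^{\mathrm is}/\zeta=h(u+\mathrm iy)$ with $u\in[0,\pi]$ and $y$ real. Adding and subtracting the identities in (3) yields $\cosh y=1/|\zeta|$ and $\cos v_\mu=\cos u/\cosh y$. Hence
$$\frac2{\pi^2}(u-v_\mu)^2\le|\cos u-\cos v_\mu|\le1-\frac1{\cosh y}\le\frac{y^2}2,$$
so $|u+\mathrm iy-v_\mu|\le2|y|$. The maximum principle for trigonometric polynomials gives $|f'(z)|\le e^{M|\operatorname{Im}z|}$. Thus $|f(u+\mathrm iy)|\le2|y|e^{M|y|}$.

By the definitions of $I$ and $m$, we have $m|y|\le A/2+n\ln\cosh y$. The integrand in (7) therefore has modulus at most $2W|y|(\cosh y)^{-\eta n}$. For $\eta n\ge2$,
$$(\cosh y)^{\eta n/2}\ge1+\eta ny^2/4\ge\sqrt{\eta n}\,|y|,$$
$$(\cosh y)^{-\eta n/2}=\big(1-4q(1-q)\sin^2\tfrac s2\big)^{\eta n/4}\le e^{-\eta nq(1-q)s^2/\pi^2}.$$
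So the right side of (7) has modulus at most $CWn^{-1/2}(nq(1-q))^{-1/2}$. By Stirling's bounds, the factor multiplying $f^\sharp(\mu)$ is at least $(8nq(1-q))^{-1/2}$. □

**Definition 12.** For $v\in[0,\pi]$, let $\chi_v$ be the $2\pi$-periodic function equal to $1\{|u|>v\}$ on $[-\pi,\pi]$. Let $f_v$ be its convolution with $M\kappa(M\cdot)$, a cosine polynomial of degree at most $M$. Put $X=\min(1,pA^3)$. For $x=h(v)$, define
$$g_\mu(x)=\begin{cases}f_v^\sharp(\mu),&x\le X,\\ 1\{\mu/n>x\},&x>X,\end{cases}\qquad \widetilde F=\sum_{i=1}^kg_{\mu(i)}.$$
The profile and $k$ determine $\widetilde F$. The estimator outputs
$$q_j=\int_0^1\min\big(1,(\widetilde F(x)-j+1)_+\big)\,dx,\qquad j=1,\dots,k.\tag{8}$$
□

Formula (8) applied to $F$ returns $B$. Summing over $j$ under the integral therefore gives
$$|B-Q|\le Z\stackrel{\rm def}{=}\int_0^1|\widetilde F-F|.\tag{9}$$

**Lemma 13.** *Uniformly over the class, $\mathrm EZ\le\big(\frac{1+\eta}{1-\eta}+o(1)\big)r$ and $\Pr(Z>\mathrm EZ+\eta r)\le\delta$.*

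*Proof.* Integration by parts gives, for each $u$ and almost every $v$,
$$\chi_v(u)-f_v(u)=\sum_{l\in\mathbb Z}\big[\rho(M(u-v-2\pi l))-\rho(M(u+v-2\pi l))\big].$$
Hence, for every nonnegative even $2\pi$-periodic weight $\omega$,
$$\int_0^\pi|\chi_v(u)-f_v(u)|\,\omega(v)\,dv\le\int_{\mathbb R}|\rho(Ms)|\,\omega(u-s)\,ds.\tag{10}$$

*Size of one term.* Since $|f_v|\le C$ and $|f_v'|\le CM$, Lemma 11 and (1) give $|g_\mu|\le CW\sqrt A$.

For any measurable $\sigma$ with $|\sigma|\le1$, the function $\int_0^\pi\sigma(v)\chi_v\,dv$ is 1-Lipschitz. So $\int_0^\pi\sigma(v)f_v\,dv$ has derivative bounded by $\|\kappa\|_1$. Applying Lemma 11 to it and maximizing over $\sigma$,
$$\int_0^\pi|f_v^\sharp(\mu)-f_v(v_\mu)|\,dv\le CW/\sqrt n.$$
By (10) with $\omega=1$, replacing $f_v(v_\mu)$ by $\chi_v(v_\mu)$ adds at most $C/M\le C/\sqrt n$. As $dx\le\sqrt X\,dv$ for $x\le X$,
$$\int_0^1\big|g_\mu(x)-1\{\mu/n>x\}\big|\,dx\le H\stackrel{\rm def}{=}CW\sqrt{X/n}.\tag{11}$$
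We take the constant large enough that $H\ge\sqrt{p/n}$.

*Bias on $[0,X]$.* Use (10) with $\omega=|\sin|/2$. If $h(u)=\theta$, then $\omega(u-s)\le\sqrt{\theta(1-\theta)}+|s|/2$. By concavity, $\sum_i\sqrt{\theta_i(1-\theta_i)}\le k\sqrt{p(1-p)}$. Since $\rho$ decays rapidly and $m\sqrt p\to\infty$,
$$\int_0^X|\mathrm E\widetilde F-F|\le\frac{(1+\eta)\pi k\sqrt{p(1-p)}}{2M}+\frac{Ck}{M^2}=\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)r.$$

*Fluctuation on $[0,X]$.* By independence, the bound on $|g_\mu|$, and (11),
$$\int_0^X\operatorname{Var}\widetilde F\le CW\sqrt A\sum_i\big(H+\mathrm E|\mu(i)/n-\theta_i|\big)\le CW\sqrt A\,kH.$$
Cauchy–Schwarz, $X\le pA^3$ and (2) then give
$$\mathrm E\int_0^X|\widetilde F-\mathrm E\widetilde F|\le CWA^{5/2}\,k\sqrt{\frac pn}\Big(\frac{\sqrt{np}}k\Big)^{1/2}\le CA^3K^{-\eta/2}\,r=o(r).$$

*Error on $(X,1]$.* Suppose $X<1$. Then $\sum_i\theta_i\le kp$ and $nX\ge1$. A process with $\theta\ge X/2$ contributes at most $\sqrt{\theta/n}\le\theta\sqrt{2/(nX)}$ in expectation. One with $\theta<X/2$ contributes
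$$\mathrm E(\mu/n-X)_+\le\frac{\theta/n}{4(X-\theta)}\le\frac{\theta}{\sqrt{nX}}.$$
The total is at most $\sqrt2\,kp/\sqrt{nX}\le\sqrt2\,r/A=o(r)$. This proves the bound on $\mathrm EZ$.

*Concentration.* By (11), replacing $\mu(i)$ by an independent copy $\mu'$ changes $Z$ by at most $|\mu(i)-\mu'|/n+2H$. Expose the counts one at a time, and let $0\le s\le n/2$. By symmetrization, the conditional moment generating function at $s$ of the $i$th martingale difference is at most
$$\mathrm E\cosh\Big(\frac{s|\mu(i)-\mu'|}n+2sH\Big)\le\cosh(4sH)\,\mathrm E\cosh\frac{2s(\mu(i)-\mu')}n.$$
The last expectation equals $\big(1+2\theta_i(1-\theta_i)(\cosh\frac{2s}n-1)\big)^n$. The bound is thus at most $\exp\big(8s^2(H^2+\theta_i(1-\theta_i)/n)\big)$. As $\sum_i\theta_i(1-\theta_i)\le kp$,
$$\Pr(Z>\mathrm EZ+\eta r)\le\exp(-s\eta r+16s^2kH^2).$$
Take $s=2L/(\eta r)$. From $L\le k/K$ and (2), we get $s/n\le CA/K\to0$ and $16s^2kH^2\le CA^4K^{-\eta}L\le L$. The probability is at most $e^{-L}$. □

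## IV. Optimality of the factor two

We now combine the bounds and transfer them to Poisson processes.

**Theorem 14.** *In both models, if $\delta$ is regular, then $\epsilon^*(\delta)=(1+o(1))r(\delta)$.*

*Proof.* In the Bernoulli model, use Lemmas 8 and 13 with (9), and let $\eta\to0$.

In the Poisson model, take $n\ge2N$. The map $\Lambda\mapsto t\Lambda/n$ is a bijection onto the Bernoulli class with sum at most $N/n$. It preserves $N$ and $K$, and multiplies distances by $t/n$. By Le Cam's inequality, the corresponding count vectors are within total variation distance $\sum_in\theta_i^2\le N^2/n$.

As $n\to\infty$ with the other parameters fixed, $m\sim\sqrt{nA}$. So $n/t$ times the Bernoulli value of $r$ tends to the Poisson value. For each problem in the sequence, choose $n$ so large that the ratio of these values is $1+o(1)$ and $N^2/n=o(\delta)$. The claim follows from the stability of $r$. □

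The estimator attaining this error depends on $\delta$. The next theorem shows that optimality at a very small $\delta$ can force a large typical error.

**Theorem 15.** *In either model, let $\delta$ be regular with $L\ge\sqrt{N/k}$. Every estimator satisfies*
$$\epsilon_Q(1/3)+\epsilon_Q(\delta)\ge(2-o(1))\,r(\delta).\tag{12}$$
*If also $r(1/3)=o(r(\delta))$, then for each $\sigma\in[0,1]$ some estimator satisfies*
$$\epsilon_Q(1/3)\le(1-\sigma+o(1))r(\delta),\qquad\epsilon_Q(\delta)\le(1+\sigma+o(1))r(\delta).$$

*Proof.* Inequality (12) is Lemma 7. For Poisson processes, apply the preceding reduction with $\delta_0=1/3+o(1)$.

For the second claim, stability shows that $\delta\to0$, and that $1/6$ is regular with $r(1/6)=o(r(\delta))$. Theorem 14 provides estimators $Q^0,Q^1$ with
$$\epsilon_0=\epsilon_{Q^0}(1/6)=o(r(\delta)),\qquad\epsilon_1=\epsilon_{Q^1}(\delta)\sim r(\delta).$$
Let $Q$ be the point on the segment from $Q^1$ to $Q^0$ at distance $\min(\sigma\epsilon_1,|Q^1-Q^0|)$ from $Q^1$.

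When $Q^1$ meets its bound, $|B-Q|\le(1+\sigma)\epsilon_1$. With probability at least $2/3$, both estimators meet their bounds. Then $|Q^1-Q^0|\le\epsilon_0+\epsilon_1$, and so $|B-Q|\le2\epsilon_0+(1-\sigma)\epsilon_1$. □

A competitive estimator has a small typical error, which forces it to the end $\sigma=1$ of this trade-off.

**Theorem 16.** *In either model, let $\Gamma\ge1$ be such that $e^{-\Gamma}$ is regular. Fix $c\in(0,2)$ and $a\in(0,1]$. Then eventually no estimator is $(c,\Gamma,a)$-competitive. In particular, this holds as $N\to\infty$ in each of the following cases, with $n=\infty$ for Poisson processes:*

1. *$k=\lceil N\rceil$, $1\le\Gamma=o(N)$ and $n\to\infty$;*
2. *$\Gamma=4\sqrt N$, $k/\sqrt N\to\infty$ and $k=o(N\min(n,\ln N))$.*

*Proof.* Suppose that $Q$ is competitive along a subsequence. Let $A_0,r_0$ be the values of $A,r$ at $e^{-\Gamma}$.

Compare $Q$ with the estimator of Theorem 14 for error probability $e^{-(\Gamma+2)/a}$. By stability, that estimator has error $(1+o(1))r_0$. Since eventually $e^{-2}+e^{-aN}\le1/3$,
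$$\epsilon_Q(1/3)\le(c+o(1))r_0.$$

Choose $T\to\infty$ slowly enough that $Tr_0/S\to0$ and $A_1\stackrel{\rm def}{=}\min(n,A_0)/T^2\to\infty$. Put
$$L_1=ke^{-A_1}-\sqrt{N/k},\qquad\delta_1=e^{-L_1}.$$
As $A_0-A_1\to\infty$, we have $L_1/(\Gamma+\sqrt{N/k})\to\infty$. By (1), $r_1\stackrel{\rm def}{=}r(\delta_1)\asymp Tr_0$. Hence $\delta_1$ is regular and $L_1=o(N)$.

Now compare $Q$ with the estimator for error probability $e^{-3L_1/a}$, whose error is $(1+o(1))r_1$. Eventually $e^{-3L_1+\Gamma}+e^{-aN}\le\delta_1$, so
$$\epsilon_Q(\delta_1)\le(c+o(1))r_1.$$
Since $r_0=o(r_1)$, the two bounds contradict (12).

In cases 1 and 2, the regularity of $e^{-\Gamma}$ follows from (1). □

So PML attains the smallest possible competitive factor. At very high confidence we also obtain its exact error.

**Corollary 17.** *Let $k=\lceil N\rceil\to\infty$, with $n\ge\ln N$ in the Bernoulli model. If $L=N^{1-o(1)}$ and $L=o(N)$, then $\epsilon_{\rm PML}(\delta)=(2+o(1))\epsilon^*(\delta)$.*

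*Proof.* By (1), $\delta$ is regular. Fact 1 at error probability $\delta^2$, together with Theorem 14, gives the upper bound.

Fact 1 at $e^{-5\sqrt N}$ gives $\epsilon_{\rm PML}(1/3)=O(S/\sqrt{\ln N})$. This is $o(r(\delta))$ by (1), because $A=o(\ln N)$ at $\delta$. Now (12) gives the lower bound. □

## V. Populations of parameters and remaining questions

In the model of [15], [18], the $k$ Bernoulli parameters are drawn independently from an unknown law $G$ on $[0,1]$. The goal is to estimate $G$ in the Wasserstein distance $W_1$, the $L_1$ distance between distribution functions.

**Corollary 18.** *Let $n\to\infty$. If $n\ln k=o(k)$ and $k\ge2$, the minimax expected $W_1$ error is $(1+o(1))\pi/(4m)$, where $m$ is the largest number in $[0,n]$ with*
$$2nI(m/n)\le\ln(k/\sqrt n).$$
*For arbitrary $k$, this error is $(1+o(1))\pi/(4n)$ if and only if $k\ge4^{(1-o(1))n}$.*

*Proof.* Take $S=k$ and $\delta=1/3$. This $\delta$ is regular, $K\sim k/\sqrt n$, and $r/k\sim\pi/(4m)$. The empirical law of the parameters is within expected distance $1/(2\sqrt k)=o(1/m)$ of $G$. So Lemma 13 gives the upper bound.

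In the proof of Lemma 8, the parameters are *i.i.d.* given $\tau$. Any estimate $\widetilde G$ yields a multiset through (8) with $\widetilde F(x)=k\widetilde G((x,1])$, and (9) still holds. The expectation bound in that proof therefore gives the lower bound.

The last claim follows because $I$ is continuous and strictly increasing, $I(1)=\ln2$, and the minimax error is nonincreasing in $k$. □

Three questions remain. Theorem 14 assumes vanishing relative error, so it does not give the constant when $k$ is of exact order $N\min(n,A)$. We do not know whether the whole trade-off (12) is attained when $r(1/3)$ and $r(\delta)$ are comparable. Finally, Corollary 17 does not determine the constant of PML at a fixed confidence level.
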